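# A sharp error bound for the semidefinite relaxation of a class of quadratic matrix problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Drori and Teboulle proved that the semidefinite relaxation of a class of quadratic matrix problems, if it attains its optimal value, is tight for up to an explicit number $m_*$ of constraints. Under the same assumption, we determine the worst-case error of the relaxation for every number of constraints, up to an absolute constant. Errors are measured on a scale computed from a low-rank optimal solution, and for functions of constant sign the bound controls the relative error. The bound is zero up to $m_*$ constraints and has order $m_*^{-1/2}$ at $m_*+1$. Any prescribed set of at most $m_*/6$ constraints can be kept exact. We apply the result to optimization over ellipsoids and to sphere packing.

*Keywords:* Quadratic matrix programming; Semidefinite relaxations; Rank reduction; Dimension reduction

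## 1. Introduction

Semidefinite relaxation (SDR) replaces a nonconvex quadratically constrained quadratic problem by a convex problem in a matrix variable. Its usefulness depends on how closely a solution of the convex problem can be reproduced by a point of the original one.

Exact reproduction is possible when there are few constraints. For homogeneous problems this follows from the rank bounds of Barvinok [2,3] and Pataki [12]. Beck [4] proved tightness for nonhomogeneous quadratic matrix programming (QMP) problems with $r$ columns and at most $r$ constraints. Wang and Kılınç-Karzan [15,16] later obtained convex hull descriptions in that range, under a definiteness assumption. Beck, Drori and Teboulle [5] studied the problem

$$
\text{(sQMP)}\qquad \min_{X\in\mathbb R^{n\times r}}\{f_0(X):\ f_i(X)\le\alpha_i\ (i\in\mathcal I),\ \ f_i(X)=\alpha_i\ (i\in\mathcal E)\},
$$

$$
f_i(X)=\operatorname{Tr}(X^TA_iX)+2\operatorname{Tr}(V^TB_i^TX)+c_i .
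$$

Here $\mathcal I,\mathcal E$ partition $\{1,\dots,m\}$, and $A_i\in\mathbb S^n$, $B_i\in\mathbb R^{n\times s}$, $V\in\mathbb R^{s\times r}$. Without loss of generality $\operatorname{rank}V=s$. The case $s=r$ is the general QMP problem, and we allow $s=0$, the homogeneous problem. By [5, Theorem 3.3], if the SDR attains its optimal value, then it is tight whenever

$$
m\le m_*:=\binom{r+2}{2}-\binom{s+1}{2}-1. \tag{1.1}
$$

For larger $m$ there are approximate results. For $s=0$ and $A_i\succeq0$, Gaussian rounding gives relative error $O(\sqrt{(\ln m)/r}+(\ln m)/r)$; see So, Ye and Zhang [14]. The closest work to ours is that of Jain [7]. For $s=0$ and rank-one $A_i\succeq 0$, he reduces the rank from $2r$ to $r$ with relative error $O(\sqrt{\ln(2+m/r^2)/r})$. By iteration he obtains the sharp dimension in the Johnson–Lindenstrauss lemma, matching the lower bounds of [1,8]. These error bounds never fall below order $r^{-1/2}$, however close $m$ is to $m_*$. The following example shows the range that they miss.

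**Example 1.1** (*Removing a few dimensions*). Given $n+1$ points in $\mathbb R^n$, we seek points in $\mathbb R^r$, $r=n-k$, with the same squared distances. After one point is placed at the origin, this is an sQMP with $s=0$ and $m=\binom{n+1}{2}$. Condition (1.1) fails for every $k\ge1$, and the bounds above give relative error $O(n^{-1/2})$ at best. Our results show that for $1\le k\le n/2$ the worst-case relative error has order $\sqrt k/n$.

To describe the general result, put

$$
N(x)=sx+\binom{x+1}{2},\qquad p=r-s,\qquad q=\max\{x\in\mathbb Z_{\ge0}:N(x)\le m\},
$$

$$
\ell=\ln_+\frac{q+1}{p+1},\qquad \varepsilon=\sqrt{\frac{\ell}{r}}+\frac{\ell}{r}. \tag{1.2}
$$

Since $m_*=N(p+1)-1$, we have $\varepsilon=0$ exactly when (1.1) holds.

In Section 3 we prove that if the SDR attains its optimal value, then some $X$ reproduces the objective and constraint values of an optimal solution with errors at most $C\varepsilon\sigma_i$. The constant $C$ is absolute, and the matrices $A_i$ may be indefinite. The scale $\sigma_i$ is defined in (3.1); when $f_i$ has constant sign, it is at most the modulus of the value being reproduced. Up to $m_*/6$ prescribed values can be reproduced exactly. We also prove that the order $\varepsilon$ is optimal for every $m,r,s$. In particular, the threshold (1.1) cannot be raised, and for $m_*<m\le2m_*$ the worst-case error has order

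$$
\sqrt{\frac{\lceil (m-m_*)/r\rceil}{m_*}}. \tag{1.3}
$$

Most of the work concerns this range. Section 4 contains two applications.

*Notation.* We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $e_i$ for the canonical unit vectors, and $\ln_+=\max\{0,\ln\}$. The Euclidean or Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The optimal value of a problem (P) is $\operatorname{val}(\mathrm P)$.

## 2. Preliminaries

We use Brouwer's fixed point theorem, the Borsuk–Ulam theorem (a continuous odd map from the unit sphere of $\mathbb R^d$ to $\mathbb R^t$, $t<d$, has a zero), and the following three results.

**Theorem 2.1** ([12]; see [5, Theorem 2.1]). *If a semidefinite program with at most $\binom{\rho+2}{2}-1$ linear equality or inequality constraints attains its optimal value, then it has an optimal solution of rank at most $\rho$.*

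In the next result $u\in\mathbb C^g$ is a standard complex Gaussian vector, with density $\pi^{-g}e^{-\|u\|^2}$, and $\partial_j=\partial/\partial u_j$ is the Wirtinger derivative.

**Theorem 2.2** (Gross [6]). *If $f>0$ and $\sqrt f$ belongs to the Gaussian Sobolev space $H^1$, then*
$$
\mathbb E\Big[f\ln\frac{f}{\mathbb Ef}\Big]\le\mathbb E\sum_j\frac{|\partial_jf|^2}{f}.
$$

**Theorem 2.3** (Milman; see [11, Chapter 4]). *Let $\varphi\le b\|\cdot\|$ be a seminorm on $\mathbb R^d$, and let $\mu=\mathbb E\varphi(y)$ for a standard Gaussian vector $y$. Then $\varphi(x)\ge\mu\|x\|/(2\sqrt d)$ on a subspace of dimension at least $\gamma_0(\mu/b)^2$, where $\gamma_0>0$ is absolute.*

The usual statement is for norms. The seminorm case follows by adding $\delta\|\cdot\|$ and letting $\delta\to0$.

We now prove three lemmas. The first says that the leverage scores of a matrix depending linearly on a Gaussian vector cannot fluctuate much.

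**Lemma 2.4.** *Let $g\ge2$, and suppose that $D(u)=\sum_{j=1}^gu_jD_j\in\mathbb C^{M\times\nu}$ has rank $\nu$ for every $0\ne u\in\mathbb C^g$. Let $\tau_i(u)$ be the diagonal entries of the orthogonal projection $P(u)$ onto its range. Then, for a standard complex Gaussian $u$,*
$$
\sum_{i=1}^M\mathbb E\Big[\tau_i\ln\frac{\tau_i}{\mathbb E\tau_i}\Big]\le\nu,
$$
*where terms with $\tau_i=0$ are zero.*

**Proof.** Let $D^+=(D^*D)^{-1}D^*$, so that $P=DD^+$. Since $\partial_jD^*=0$ and $\bar\partial_jD=0$, differentiation gives
$$
\partial_jP=K_j:=(I-P)D_jD^+,\qquad \bar\partial_jD^+=(D^*D)^{-1}D_j^*(I-P).
$$
Hence $a_j=\operatorname{Tr}(D^+D_j)$ satisfies $\bar\partial_ja_j=\|K_j\|^2$. Gaussian integration by parts yields
$$
\mathbb E\sum_j\|K_j\|^2=\mathbb E\sum_ju_ja_j=\mathbb E\operatorname{Tr}(D^+D)=\nu .
$$
There is no boundary term at the origin, because $a_j=O(\|u\|^{-1})$ and the real dimension is at least four.

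Since $K_j=K_jP$ and $\|Pe_i\|^2=\tau_i$, we have $|\partial_j\tau_i|^2\le\|K_j^*e_i\|^2\tau_i$. For $\delta>0$ the function $\sqrt{\tau_i+\delta}$ is bounded and has gradient $O(\|u\|^{-1})$, so it lies in $H^1$. Apply Theorem 2.2 to $\tau_i+\delta$, sum over $i$, and let $\delta\to0$. $\square$

The second lemma finds a large subspace of low-rank matrices on which a given $\ell_1$ norm is large. The weights in its proof are an averaged version of those of Lewis [9].

**Lemma 2.5.** *There is an absolute constant $\gamma>0$ with the following property. Let $g\ge2$, and let $\Pi$ be an orthogonal projection on $\mathbb R^{g\times\nu}$ of rank at least $g\nu/2$. Suppose that*
$$
\Pi\zeta=\sum_{i=1}^M\lambda_i(\zeta)G_i\qquad(\zeta\in\mathbb R^{g\times\nu}),
$$
*where the $\lambda_i$ are linear functionals and $\|G_i\|\le1$. Then there is a subspace $T\subseteq\mathbb R^{g\times\nu}$ of dimension at least $\gamma\nu$ such that*
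$$
\operatorname{rank}\zeta\le2\quad\text{and}\quad\sum_i|\lambda_i(\zeta)|\ge\gamma\sqrt{g\nu}\,\|\zeta\|\qquad(\zeta\in T).
$$

**Proof.** Assume first that $\zeta\mapsto(\lambda_i(\zeta))_i$ is injective, and extend $\Pi$ and the $\lambda_i$ complex-linearly. For $w$ in the simplex $\{w:w_i\ge\nu/M,\ \sum_iw_i=2\nu\}$, define
$$
D(u)z=\big(\lambda_i(uz^T)/\sqrt{w_i}\big)_{i=1}^M,\qquad z\in\mathbb C^\nu,
$$
and let $\tau_i$ be as in Lemma 2.4. Since $\sum_i\tau_i=\nu$, the map $w\mapsto(\mathbb E\tau_i+\nu/M)_i$ sends the simplex to itself. It is continuous by dominated convergence. Let $w$ be a fixed point, so that $w_i\ge\mathbb E\tau_i$. Lemma 2.4 and the inequality $x\ln_+(x/w_i)\le x\ln(x/w_i)+w_i/e$ give
$$
\mathbb E\sum_i\tau_i\ln_+(\tau_i/w_i)\le2\nu .
$$
The $\tau_i$ depend only on $u/\|u\|$, so from now on we take $u$ uniform on the unit sphere.

*Choice of $u$.* The map $\iota_uz=uz^T$ is an isometry, and $\mathbb E\,\iota_u\iota_u^*=I/g$. Let $Q=\iota_u^*\Pi\iota_u$, and let $\Gamma$ have columns $\sqrt{w_i}\,\iota_u^*G_i$. Then
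$$
Q=\Gamma D(u),\qquad 0\preceq Q\preceq I_\nu,\qquad \mathbb E\operatorname{Tr}Q\ge\nu/2,\qquad\mathbb E\|\Gamma\|^2\le2\nu/g .
$$
Thus $\operatorname{Tr}Q\ge\nu/4$ with probability at least $1/3$. Two applications of Markov's inequality, each with failure probability at most $1/8$, show that we can fix $u$ with
$$
\operatorname{Tr}Q\ge\frac\nu4,\qquad\|\Gamma\|^2\le\frac{16\nu}{g},\qquad\sum_i\tau_i\ln_+\frac{\tau_i}{w_i}\le16\nu. \tag{2.1}
$$
Write $D=D(u)$.

*A Euclidean lower bound.* By (2.1), at least $\nu/7$ eigenvalues of $Q$ are at least $1/8$, and at most $\nu/14$ singular values of $\Gamma$ exceed $15/\sqrt g$. Let $T_0$ consist of the vectors $z$ in the span of the corresponding eigenvectors for which $Dz$ is orthogonal to the corresponding right singular vectors. Its complex dimension $\nu_0$ is at least $\nu/14$. On $T_0$ we have $\|z\|/8\le\|\Gamma Dz\|\le15\|Dz\|/\sqrt g$, so
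$$
\|Dz\|\ge\sqrt g\,\|z\|/120\qquad(z\in T_0). \tag{2.2}
$$

*Passage to the $\ell_1$ norm.* Let $\tau_i'$ be the diagonal entries of the orthogonal projection onto $DT_0$. Then $\tau_i'\le\tau_i$ and $\sum_i\tau_i'=\nu_0$. By Jensen's inequality and (2.1),
$$
\sum_i\sqrt{w_i\tau_i'}\ \ge\ \nu_0\exp\Big(-\frac1{2\nu_0}\sum_i\tau_i'\ln\frac{\tau_i'}{w_i}\Big)\ \ge\ e^{-112}\nu_0 .
$$
Regard $DT_0$ as a real Euclidean space, with the seminorm
$$
\varphi(y)=\sum_i\sqrt{w_i}\,|\operatorname{Re}y_i|\le\sqrt{2\nu}\,\|y\|.
$$
For a standard Gaussian $y$ in this space, $\operatorname{Re}y_i$ has variance $\tau_i'$. Hence $\mathbb E\varphi(y)=\sqrt{2/\pi}\sum_i\sqrt{w_i\tau_i'}$. Theorem 2.3 and (2.2) now give an absolute $\gamma_1>0$ and a real subspace $T_1\subseteq T_0$ of dimension at least $\gamma_1\nu$ on which
$$
\sum_i\big|\lambda_i(\operatorname{Re}(uz^T))\big|=\varphi(Dz)\ge\gamma_1\sqrt{g\nu}\,\|z\| .
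$$
In particular, $z\mapsto\operatorname{Re}(uz^T)$ is injective on $T_1$. Its values have rank at most two and norm at most $\|z\|$. The image of $T_1$ is therefore the required subspace, with constant $\gamma_1$.

In the general case, append the $g\nu$ functionals $\zeta\mapsto\frac{\gamma_1}2\zeta_{jl}$, each paired with the zero matrix. The enlarged family is injective, and the new terms contribute at most $\frac{\gamma_1}{2}\sqrt{g\nu}\|\zeta\|$. So $\gamma=\gamma_1/2$ suffices. $\square$

The third lemma turns such a subspace into a loss of rank. Contractions with many eigenvalues $\pm1$ are also the tool of [7], where they are produced by a random walk. A different topological argument for rank reduction appears in [3].

**Lemma 2.6.** *Let $K=-K\subset\mathbb S^\rho$ be nonempty, compact and convex, let $\mathcal L:\mathbb S^\rho\to\mathbb R^t$ be linear, and let $k\ge1$. Suppose that $T\subseteq\mathbb S^\rho$ is a subspace with $\dim T>t+(2k-2)\rho$ and*
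$$
\max_{E\in K}\langle\xi,E\rangle>\|\xi\|_*\qquad(0\ne\xi\in T).
$$
*Then some $E\in K$ satisfies $\mathcal LE=0$, $\|E\|_{\rm op}\le1$ and $\operatorname{rank}(I+E)\le\rho-k$.*

**Proof.** Following a construction of Roth [13], define $\Phi:\mathbb S^\rho\to\mathbb R^{(2k-2)\rho}$ by
$$
\Phi(Y)=\Big(\sum_{i=1}^{\rho-d}i^{\,l}\,Y_{i,i+d}\Big)_{0\le d<\rho,\ 0\le l<2k-2}.
$$
If $Y\ne0$ and $\Phi(Y)=0$, then the nonzero diagonal of $Y$ with largest $d$ has at least $2k-1$ nonzero entries, by the Vandermonde determinant. Their rows and columns form a nonsingular triangular submatrix, so $\operatorname{rank}Y\ge2k-1$.

Let $\Lambda(E)$ be obtained from $E$ by replacing each eigenvalue $x$ by $\operatorname{sign}(x)\max\{|x|-1,0\}$. Then $\|\Lambda(E)\|$ is the distance from $E$ to the unit ball of the operator norm. The function
$$
\omega(E)=\|\Lambda(E)\|^2+\|\mathcal LE\|^2
$$
is therefore convex and even, and it has zero derivative wherever it vanishes.

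Suppose that the conclusion fails. Let $K'$ be the compact set of $E\in K$ having at least $2k-1$ eigenvalues of modulus at least one. Then $\omega>0$ on $K'$, since at a zero of $\omega$ in $K'$ either $E$ or $-E$ would satisfy the conclusion.

By compactness, there is $\delta>0$ such that
$$
\max_{E\in K}\{\langle\xi,E\rangle-\delta\|E\|^2\}>\|\xi\|_*\qquad(\xi\in T,\ \|\xi\|=1). \tag{2.3}
$$
For $\mu>0$ and unit $\xi\in T$, let $E(\xi)$ be the unique maximizer over $K$ of $\langle\xi,E\rangle-\delta\|E\|^2-\mu\omega(E)$. It is continuous and odd in $\xi$. Comparison with $E=0$ gives $\omega(E(\xi))\le\max_{E\in K}\|E\|/\mu$. For large $\mu$, therefore, $E(\xi)\notin K'$ and $\operatorname{rank}\Lambda(E(\xi))\le2k-2$ for all $\xi$.

By the Borsuk–Ulam theorem, some unit $\xi\in T$ satisfies $\mathcal LE(\xi)=0$ and $\Phi(\Lambda(E(\xi)))=0$. The rank bound forces $\Lambda(E(\xi))=0$, so $\omega$ and its derivative vanish at $E(\xi)$. By the first-order optimality condition, $E(\xi)$ also attains the maximum in (2.3). Thus $\langle\xi,E(\xi)\rangle>\|\xi\|_*$, which contradicts $\|E(\xi)\|_{\rm op}\le1$. $\square$

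## 3. A sharp SDR error bound for (sQMP)

For $Z\in\mathbb S^{n+s}$ with blocks $Z_{11}\in\mathbb S^n$, $Z_{12}\in\mathbb R^{n\times s}$ and $Z_{22}\in\mathbb S^s$, put
$$
F_i(Z)=\langle A_i,Z_{11}\rangle+2\langle B_i,Z_{12}\rangle+c_i .
$$
The relaxation of [5] can be written as
$$
\text{(sQMP-R)}\qquad
\begin{array}{ll}
\min & F_0(Z)\\
\text{s.t.} & F_i(Z)\le\alpha_i\ (i\in\mathcal I),\quad F_i(Z)=\alpha_i\ (i\in\mathcal E),\\
& Z\succeq0,\quad Z_{22}=VV^T .
\end{array}
$$
For a feasible $Z$, let $X_0=Z_{12}(VV^T)^{-1}V$ (so $X_0=0$ if $s=0$) and $S=Z_{11}-X_0X_0^T$. The matrix $S$ is a Schur complement, so $S\succeq0$ and $\operatorname{rank}S=\operatorname{rank}Z-s$. We measure the error in $f_i$ on the scale
$$
\sigma_i(Z)=\Big(\|S^{1/2}A_iS^{1/2}\|^2+2\|S^{1/2}(A_iX_0+B_iV)\|^2\Big)^{1/2}. \tag{3.1}
$$

Set $\rho=q+s$. Let $\mathcal H$ be the space of matrices in $\mathbb S^\rho$ whose bottom right $s\times s$ block is zero, so that $\dim\mathcal H=N(q)$. Let
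$$
\mathcal R=\{E\in\mathcal H:\ I+E\succeq0,\ \operatorname{rank}(I+E)\le r\}.
$$
Our task reduces to finding a point of $\mathcal R$ at which given linear forms are small.

**Lemma 3.1.** *Let $Z$ be feasible for (sQMP-R), with $\operatorname{rank}Z\le\rho$.*

*(a) There are $H_0,\dots,H_m\in\mathcal H$ with $\|H_i\|=\sigma_i(Z)$ such that, for every $E\in\mathcal R$, some $X\in\mathbb R^{n\times r}$ satisfies $f_i(X)-F_i(Z)=\langle H_i,E\rangle$ for all $i$.*

*(b) If $f_i$ has constant sign, that is, $f_i\ge0$ everywhere or $f_i\le0$ everywhere, then $\sigma_i(Z)\le|F_i(Z)|$.*

**Proof.** Write $S=RR^T$ with $R\in\mathbb R^{n\times q}$, and let $O=(VV^T)^{-1/2}V$. Define
$$
\hat A_i=R^TA_iR,\qquad\hat B_i=R^T(A_iX_0+B_iV)O^T,\qquad H_i=\begin{pmatrix}\hat A_i&\hat B_i\\ \hat B_i^T&0\end{pmatrix}.
$$
The rows of $A_iX_0+B_iV$ lie in the row space of $O$, so $\|H_i\|=\sigma_i(Z)$. Moreover, for $W\in\mathbb R^{q\times r}$,
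$$
\begin{aligned}
F_i(Z)&=f_i(X_0)+\operatorname{Tr}\hat A_i,\\
f_i(X_0+RW)&=f_i(X_0)+2\langle\hat B_i,WO^T\rangle+\langle\hat A_i,WW^T\rangle .
\end{aligned} \tag{3.2}
$$
If $E\in\mathcal R$, then $I+E$ has a factor with $r$ columns whose last $s$ rows are orthonormal. After right multiplication by an orthogonal matrix, this factor has the form $\begin{pmatrix}W\\O\end{pmatrix}$. By (3.2), $X=X_0+RW$ proves (a).

For (b), we may assume that $f_i\ge0$. Then (3.2) implies that $\hat A_i\succeq0$ and that $\hat B_i=\hat A_iY$ for some $Y$. Taking $W=-YO$ gives $\operatorname{Tr}(Y^T\hat A_iY)\le f_i(X_0)$. Replacing the zero block of $H_i$ by $Y^T\hat A_iY$ thus produces a positive semidefinite matrix of trace at most $F_i(Z)$. Its Frobenius norm is at least $\|H_i\|$ and at most its trace. $\square$

In the next two lemmas we assume that
$$
m>m_*,\qquad H_0,\dots,H_m\in\mathcal H,\quad\|H_i\|\le1,\qquad J\subseteq\{0,\dots,m\},\quad|J|\le m_*/6 . \tag{3.3}
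$$
We call $E$ an *$\eta$-solution* if $E\in\mathcal R$, $\langle H_i,E\rangle=0$ for $i\in J$, and $|\langle H_i,E\rangle|\le\eta$ for all $i$. Fix an integer $h_0>4/\gamma$, with $\gamma$ from Lemma 2.5. We first treat $m$ close to the threshold.

**Lemma 3.2.** *Assume (3.3) and $q-p\le q/(10h_0)$. Then there is an $\eta$-solution with $\eta\le C_1\sqrt{\ell/r}$, where $C_1$ is absolute.*

**Proof.** Write $N=N(q)$, so that $m_*<N\le m$. We will find a solution with $\|E\|_{\rm op}\le1$. By perturbation and compactness, we may therefore assume that $H_1,\dots,H_N$ form a basis of $\mathcal H$. Put
$$
k=q-p,\quad h=h_0k,\quad g=\Big\lfloor\frac q{2h}\Big\rfloor,\quad a=gh,\quad b=\rho-a,\quad\eta=\frac3\gamma\sqrt{\frac h{ab}} .
$$
Since $1\le h\le q/10$, we have $g\ge5$, $2q/5\le a\le q/2$ and $b\ge s+q/2\ge\rho/2$. Also $N\le\frac{11}{10}q(s+q/2)$. Hence $ab\ge N/3$ and $|J|\le ab/2$.

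For $\zeta\in\mathbb R^{g\times hb}$, cut each row into $h$ pieces of length $b$, and stack all the pieces into $\tilde\zeta\in\mathbb R^{a\times b}$. The map
$$
\iota\zeta=\frac1{\sqrt2}\begin{pmatrix}0_{a\times a}&\tilde\zeta\\ \tilde\zeta^T&0_{b\times b}\end{pmatrix}
$$
is a linear isometry into $\mathcal H$, and $\operatorname{rank}\iota\zeta\le2h\operatorname{rank}\zeta$.

Expand $\iota\zeta=\sum_{i=1}^N\lambda_i(\zeta)H_i$, and set $I_1=\{1,\dots,N\}\setminus J$. Let $\Pi$ be the orthogonal projection onto $\{\iota^*H_i:i\in J\}^\perp$. Then $\operatorname{rank}\Pi\ge ab/2$ and
$$
\Pi\zeta=\sum_{i\in I_1}\lambda_i(\zeta)\,\Pi\iota^*H_i .
$$
Let $T$ be the subspace given by Lemma 2.5 for this representation, with $\nu=hb$. Define
$$
K=\{E\in\mathcal H:\ |\langle H_i,E\rangle|\le\eta\ (i\in I_1),\ \ \langle H_i,E\rangle=0\ (i\in J,\ 1\le i\le N)\}.
$$
Because $H_1,\dots,H_N$ form a basis, $K$ is compact, and for $0\ne\zeta\in T$,
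$$
\max_{E\in K}\langle\iota\zeta,E\rangle=\eta\sum_{i\in I_1}|\lambda_i(\zeta)|\ge3\sqrt h\,\|\zeta\|>\|\iota\zeta\|_* .
$$
The last inequality holds because $\operatorname{rank}\iota\zeta\le4h$.

Let $\mathcal LE$ list the remaining forms $\langle H_i,E\rangle$, namely those with $i=0$ or $i>N$. Their number is
$$
t=m+1-N\le N(q+1)-N(q)=\rho+1 .
$$
Therefore
$$
\dim\iota T\ge\gamma h_0k\rho/2>2k\rho\ge t+(2k-2)\rho .
$$
Since $\rho-k=r$, Lemma 2.6 gives an $\eta$-solution with $\|E\|_{\rm op}\le1$. Finally, $N\ge qr/2$ and $k/q\le2k/(q+1)=2(1-e^{-\ell})\le2\ell$, so $h/(ab)\le12h_0\ell/r$. $\square$

Away from the threshold we use a different argument. As in [7,10], constraints that reach their tolerance are held fixed. In place of a random walk and repeated rank halving, we minimize a single potential modeled on the moment generating function of a Gaussian quadratic form.

**Lemma 3.3.** *Assume (3.3), and let $L=\ln(48m/m_*)$. Then there is an $\eta$-solution with $\eta\le8\sqrt{L/r}+32L/r$.*

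**Proof.** Put $p'=\lfloor p/2\rfloor$ and $r'=r-p'\ge s+p/2\ge r/2$. Then
$$
m_*=(p+1)(s+p/2)+p\le3r'(p'+1). \tag{3.4}
$$
Set
$$
\kappa=\min\{1/2,\,4\sqrt{L/r}\},\qquad\beta=\kappa r'/8,\qquad\eta=\kappa+L/\beta .
$$
This $\eta$ obeys the stated bound.

For $U\in\mathbb R^{q\times r'}$, with first $s$ columns $U_1$, and for $0\preceq\Sigma\preceq I_q$, let
$$
E(U,\Sigma)=\begin{pmatrix}UU^T+\Sigma-I&U_1\\U_1^T&0\end{pmatrix}.
$$
The matrix $I+E(U,\Sigma)$ is positive semidefinite and has rank at most $r'+\operatorname{rank}\Sigma$.

Let $\mathcal F$ be the family of $2m+3$ matrices consisting of the $\pm H_i$ and $\operatorname{diag}(I_q/\sqrt q,0)$. Let $\Omega$ be the set of pairs $(U,\Sigma)$ as above for which $E=E(U,\Sigma)$ satisfies
$$
\langle H,E\rangle\le\eta\quad(H\in\mathcal F),\qquad\langle H_i,E\rangle=0\quad(i\in J).
$$
It contains $(0,I)$, and the last member of $\mathcal F$ makes it compact. It suffices to find a point of $\Omega$ with $\operatorname{rank}\Sigma\le p'$.

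*The potential.* Fix $H\in\mathcal F$. Let $A$ be its top left $q\times q$ block, and let $B\in\mathbb R^{q\times r'}$ be its top right block padded with zero columns. Thus $\|A\|^2+2\|B\|^2\le1$. With $Y=AU+B$ and $Q=(I-\kappa A\Sigma)^{-1}$, define
$$
\psi_H(U,\Sigma)=\langle A,UU^T-I\rangle+2\langle B,U\rangle+\kappa\langle Y,\Sigma QY\rangle-\frac1\kappa\ln\det(I-\kappa A\Sigma).
$$
The eigenvalues of $\kappa A\Sigma$ lie in $[-\frac12,\frac12]$, where $x\le-\ln(1-x)\le x+x^2$. Also
$$
\Sigma Q=\Sigma^{1/2}(I-\kappa\Sigma^{1/2}A\Sigma^{1/2})^{-1}\Sigma^{1/2}\succeq0 .
$$
Consequently,
$$
\psi_H(U,\Sigma)\ge\langle H,E(U,\Sigma)\rangle,\qquad\psi_H(0,I)\le\kappa(\|A\|^2+2\|B\|^2)\le\kappa . \tag{3.5}
$$

Let $(U,\Sigma)$ minimize
$$
\Psi=\sum_{H\in\mathcal F}e^{\beta\psi_H}+\frac{\operatorname{Tr}\Sigma}{q}
$$
over $\Omega$. By (3.5), the minimum is at most $(2m+4)e^{\beta\kappa}$. Since $m\ge2$, the number of active inequalities $\langle H,E\rangle=\eta$ is at most $(2m+4)e^{-L}\le m_*/12$.

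*Feasible curves.* Suppose that $q':=\operatorname{rank}\Sigma>p'$. For $\Delta\in\mathbb R^{q\times r'}$ with columns in the range of $\Sigma$, consider the curve
$$
t\mapsto(U+t\Delta,\ \Sigma-t^2\Delta\Delta^T).
$$
Along it, $\langle H,E\rangle$ changes by exactly $2t\langle Y,\Delta\rangle$. Let $\mathcal D$ be the space of such $\Delta$ that leave the active inequalities and the constraints in $J$ unchanged. For $\Delta\in\mathcal D$ the curve stays in $\Omega$ for small $|t|$. By (3.4),
$$
\dim\mathcal D\ge q'r'-m_*/4\ge q'r'/4 . \tag{3.6}
$$

*The second-order condition.* We have $Q=I+\kappa A\Sigma Q$, and the differential of $\Sigma Q$ with respect to $\Sigma$ is $Q^T(d\Sigma)Q$. Along the curve, the coefficient of $t$ in $\psi_H$ is therefore $2\langle QY,\Delta\rangle$. The coefficient of $t^2$ is
$$
\langle\Delta,(A+\kappa A\Sigma QA)\Delta\rangle-\kappa\|\Delta^TQY\|^2-\langle\Delta,QA\Delta\rangle=-\kappa\|\Delta^TQY\|^2 .
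$$
Let $G_H$ be obtained by projecting the columns of $QY$ orthogonally onto the range of $\Sigma$. Put
$$
y_H=e^{\beta\psi_H(U,\Sigma)},\qquad\Gamma=\frac Iq+\beta\kappa\sum_Hy_HG_HG_H^T .
$$
At the minimizer the coefficient of $t^2$ in $\Psi$ is nonnegative, which reads
$$
\langle\Delta,\Gamma\Delta\rangle\le2\beta^2\sum_Hy_H\langle G_H,\Delta\rangle^2\qquad(\Delta\in\mathcal D).
$$
Sum this over a basis of $\mathcal D$ that is orthonormal for $\langle\cdot,\Gamma\cdot\rangle$. Bessel's inequality gives
$$
\dim\mathcal D\le2\beta^2\sum_Hy_H\langle G_H,\Gamma^{-1}G_H\rangle=\frac{2\beta}\kappa\operatorname{Tr}\big(\Gamma^{-1}(\Gamma-I/q)\big)<\frac{2\beta}{\kappa}q'=\frac{q'r'}4,
$$
because $\Gamma-I/q$ is positive semidefinite of rank at most $q'$. This contradicts (3.6). $\square$

We can now prove the main result.

**Theorem 3.4.** *There is an absolute constant $C$ such that the following holds, with $q$ and $\varepsilon$ as in (1.2). If (sQMP-R) attains its optimal value, then it has an optimal solution of rank at most $q+s$. For every feasible $Z$ of rank at most $q+s$ and every $J\subseteq\{0,\dots,m\}$ with $|J|\le m_*/6$, there is $X\in\mathbb R^{n\times r}$ such that*
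$$
f_i(X)=F_i(Z)\quad(i\in J),\qquad|f_i(X)-F_i(Z)|\le C\varepsilon\,\sigma_i(Z)\quad(0\le i\le m).
$$
*For each $f_i$ of constant sign, the last bound is at most $C\varepsilon|F_i(Z)|$.*

**Proof.** The number of linear constraints in (sQMP-R) is
$$
m+\binom{s+1}2\le N(q+1)-1+\binom{s+1}2=\binom{\rho+2}2-1,
$$
so the first claim follows from Theorem 2.1.

Take the matrices $H_i$ of Lemma 3.1 and normalize those that are nonzero. If $m\le m_*$, then $\rho\le r$, so $0\in\mathcal R$ and all values are reproduced exactly.

Let $m>m_*$. If $q-p\le q/(10h_0)$, apply Lemma 3.2. Otherwise,
$$
\ell\ge\frac{q-p}{q+1}\ge\frac1{20h_0}.
$$
Since $N(x)/x^2$ is decreasing, $m<N(q+1)\le e^{2\ell}N(p+1)\le2e^{2\ell}m_*$. Hence
$$
L\le2\ell+\ln96\le(2+20h_0\ln96)\,\ell,
$$
and Lemma 3.3 gives the required bound. The final assertion is Lemma 3.1(b). $\square$

For $m\le m_*$ we have $\varepsilon=0$, and Theorem 3.4 reduces to [5, Theorem 3.3]. For $m_*<m\le2m_*$, the integer $k=q-p$ is at most $p+1$ and has the order of $\lceil(m-m_*)/r\rceil$. Then $\ell$ has the order of $k/(p+1)$, and $m_*$ has the order of $r(p+1)$, which gives (1.3).

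The exact part of the theorem also gives tightness with arbitrarily many constraints, provided that enough of them have slack.

**Corollary 3.5.** *Let $m_*\ge6$, and let $Z$ be an optimal solution of (sQMP-R) of any rank. Suppose that all but at most $m_*/6-1$ of the constraints are inequalities in which $f_i$ has constant sign and $F_i(Z)+C\varepsilon|F_i(Z)|\le\alpha_i$. Then $\operatorname{val}(\text{sQMP})=\operatorname{val}(\text{sQMP-R})$.*

**Proof.** Replace the $m$ constraints by the equations $F_i(\cdot)=F_i(Z)$. The matrix $Z$ remains optimal, so Theorem 2.1 gives a solution of rank at most $q+s$ with the same values $F_0,\dots,F_m$. Apply Theorem 3.4 to it, with $J$ consisting of $0$ and the exceptional indices. The resulting $X$ is feasible and $f_0(X)=F_0(Z)$. $\square$

We next show that the error in Theorem 3.4 has the right order for all parameters. The first case of the proof is a rank argument of the kind used by Welch [17].

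**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. For all $r\ge1$, $0\le s\le r$ and $m>m_*$, there is an instance of (sQMP) with $m$ equality constraints and all $f_i\ge0$, together with an optimal solution $Z$ of (sQMP-R) of rank at most $q+s$, such that no $X$ satisfies*
$$
|f_i(X)-\alpha_i|\le c\,\varepsilon\,\sigma_i(Z)\qquad(1\le i\le m).
$$
*If $\ell\le r$, this remains true with $\sigma_i(Z)$ replaced by $\alpha_i$.*

**Proof.** We take $f_0=0$, $V=(I_s\ \ 0)$, some $n\le q$, and $Z=I_{n+s}$. Constraints may be repeated, so it suffices to use at most $m$ of them. For $v\in\mathbb R^{n+s}$, the *constraint $v$* is
$$
f_v(X):=\|(X^T\ \ V^T)v\|^2=\|v\|^2 .
$$
Its relaxation holds at $Z$, and its scale is at most $\|v\|^2$ by Lemma 3.1(b). Its error at $X$ is $v^TEv$, where
$$
E=\begin{pmatrix}X\\V\end{pmatrix}\begin{pmatrix}X\\V\end{pmatrix}^T-I .
$$
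The bottom right $s\times s$ block of $E$ is zero. Since $\operatorname{rank}(I+E)\le r$,
$$
\|E\|^2\ge n-p . \tag{3.7}
$$
We also recall that the unit sphere of $\mathbb R^j$ has a $\frac12$-net with at most $5^j$ points. For every linear map $M$, some point $y$ of the net has $\|My\|\ge\frac12\|M\|_{\rm op}$.

*Case 1: $\ell\le9$.* Take $n=q$. Use the $N(q)$ constraints $e_i$ and $e_i-e_j$, with $i\le q$ and $i<j\le\rho$. If all errors are at most $\eta\|v\|^2$, then every entry of $E$ has modulus at most $2\eta$. At most $2q\rho$ entries are nonzero, so (3.7) gives $q-p\le8q\rho\eta^2$. Now $\rho\le e^\ell(r+1)\le2e^9r$ and $(q-p)/q\ge1-e^{-\ell}\ge\ell/10$. Hence $\eta^2\ge\ell/(160e^9r)$.

*Case 2: $9<\ell\le128r$.* Take $n=2(p+1)\le q$ and $j=\min\{\lfloor\ell/4\rfloor,r\}\ge\ell/128$. Since $r\le n+s\le4r$, the coordinates of $\mathbb R^{n+s}$ split into at most $8r/j$ blocks of size at most $j$. Use the constraints $e_i\pm y$, where $i\le n$ and $y$ runs through a net in each block. Their number is at most
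$$
32(p+1)r5^j\le e^\ell(p+1)r/4\le qr/2\le N(q)\le m .
$$
By (3.7), the first $n$ rows of $E$ have total squared norm at least $n/4$. One of them has squared norm at least $j/(32r)$ on some block. So $|e_i^TEy|\ge\sqrt{j/(128r)}$ for some $i$ and some net point $y$. If all errors are at most $\eta\|v\|^2$, polarization gives $|e_i^TEy|\le\eta$. Hence $\eta\ge\sqrt{\ell/r}/128$.

*Case 3: $\ell>128r$.* Take $j=\lfloor\ell/4\rfloor\ge\ell/8>16r$ and $n=j^2$. Split the first $n$ coordinates into $j$ blocks of size $j$. Use the constraints $y$ from a net in each block, each of which has scale $1$. Add the constraint $\|X\|^2=n$, which has scale $j$. Both $n$ and the number of constraints are at most $1+j5^j\le e^\ell-1\le q\le m$.

Suppose that each error is at most $\eta$ times its scale. If $\eta\le j/2$, then $\|X\|^2\ge j^2/2$, so some block of rows of $X$ has squared operator norm at least $j/(2r)$. Some net point then has $f_y(X)\ge j/(8r)$, and $\eta\ge j/(8r)-1\ge j/(16r)$. The last bound also holds if $\eta>j/2$. Hence $\eta\ge\ell/(128r)$.

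In each case the lower bound on $\eta$ is at least an absolute constant times $\varepsilon$. $\square$

**Remark 3.7.** At $m=m_*+1$, Theorem 3.6 gives an infeasible problem with a feasible relaxation. Thus no larger count in (1.1) guarantees tightness. Theorem 3.4 is an existence result: we do not claim an efficient algorithm for finding $X$, and the constant $C$ produced by the proof is very large.

## 4. Applications

### 4.1. Optimization over ellipsoids

Consider minimizing a possibly nonconvex function $f_0$ of the form in (sQMP) over
$$
\mathcal U=\{X\in\mathbb R^{n\times r}:\ \|L_iX\|^2\le\alpha_i,\ i=1,\dots,m\},\qquad\alpha_i>0 .
$$
Sets of this form describe the uncertainty in the robust least-squares model of [5]. Here approximate feasibility can be repaired by scaling, which gives a bound on the optimal values.

**Proposition 4.1.** *Suppose that $\sum_iL_i^TL_i\succ0$, $f_0(0)=0$ and $m_*\ge6$. Then*
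$$
\operatorname{val}(\text{sQMP-R})\le\min_{X\in\mathcal U}f_0(X)\le\frac{\operatorname{val}(\text{sQMP-R})}{1+C\varepsilon}\le0 .
$$

**Proof.** The first inequality holds for any relaxation, and the last follows from $0\in\mathcal U$. The feasible set of (sQMP-R) is nonempty and compact. By Theorem 3.4 with $J=\{0\}$, some $X$ has $f_0(X)=\operatorname{val}(\text{sQMP-R})$ and $\|L_iX\|^2\le(1+C\varepsilon)\alpha_i$ for all $i$.

With $\theta=(1+C\varepsilon)^{-1/2}$, both points $\pm\theta X$ lie in $\mathcal U$. If $a$ and $b$ are the quadratic and linear parts of $f_0(X)$, the better of these points has value $\theta^2a-\theta|b|\le\theta^2(a+b)$. $\square$

For example, if $s\le r/2$ and $m=m_*+O(r)$, the relative gap is $O(1/r)$.

### 4.2. The sphere-packing problem

Suppose that $n$ spheres of radii $a_1,\dots,a_n$ are to be packed into the intersection of $s+1$ balls in $\mathbb R^r$. The balls have affinely independent centers $v_0=0,v_1,\dots,v_s$ and radii $R_j\ge\max_ia_i$. The centers $x_i$ of the spheres must satisfy
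$$
\|x_i-v_j\|^2\le(R_j-a_i)^2,\qquad\|x_i-x_{i'}\|^2\ge(a_i+a_{i'})^2\quad(i<i').
$$
As observed in [5], this is an sQMP in which $X$ has rows $x_i^T$ and $V$ has rows $v_1^T,\dots,v_s^T$. There are $(s+1)n+\binom n2=N(n)$ constraints, so $q=n$. Every constraint function has constant sign, and Theorem 3.4 with $f_0=0$ gives the following.

**Proposition 4.2.** *Let $\ell=\ln_+\frac{n+1}{r-s+1}$ and $\varepsilon=\sqrt{\ell/r}+\ell/r$. If the relaxation is infeasible, no packing exists. If it is feasible, there are centers $x_1,\dots,x_n\in\mathbb R^r$ with*
$$
\|x_i-v_j\|^2\le(1+C\varepsilon)(R_j-a_i)^2,\qquad\|x_i-x_{i'}\|^2\ge(1-C\varepsilon)(a_i+a_{i'})^2\quad(i<i').
$$

For $n\le r-s$ this is the exact result of [5, Proposition 4.2]. For $s\le r/2$ and $n=r-s+k$ with $1\le k\le r$, the $k$ additional spheres cost a relative error of $O(\sqrt k/r)$.

The same argument, with $s=0$ and equality constraints, proves the upper bound in Example 1.1. The lower bound there is Case 1 of Theorem 3.6, which corresponds to the points $0,e_1,\dots,e_n$.
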